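# When Covariate Adjustment Starts to Hurt: Degree Thresholds for Network Experiments with Low-Order Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Li (2025) showed that, on networks of bounded degree, their variance-improvement-maximized (VIM) covariate adjustment does no asymptotic harm and matches the best fixed adjustment coefficient. We determine how fast the maximum degree $d$ may grow with the population size $n$. We consider outcomes of fixed interaction order $\beta$ with bounded absolute coefficient sums, a fixed number of covariates with vanishing local leverage, and a Bernoulli design with common probability $p$, where $p\ne1/2$ if $\beta$ is even. The root mean squared error of the best coefficient can be attained, up to a factor $1+o(1)$ and an additive $o(n^{-1/2})$, if and only if $d=o(n^{1/(\beta+1)})$. The lower bound applies to all estimators, and a new adjustment attains it. For $\beta\ge2$, VIM stops earlier: its no-harm guarantee holds if and only if $d=o(n^{1/(\beta+2)})$. For $p=1/2$ and even $\beta$, we find the exact threshold for VIM but leave a gap for general estimators.

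## 1. Introduction

Covariate adjustment is routine in randomized experiments, partly because it is free in large samples. Without interference, a suitably specified regression is asymptotically at least as precise as the unadjusted comparison, even if the regression model is wrong (Lin, 2013). Under interference, ordinary regression loses this property (Gao and Ding, 2023).

Wang and Li (2025) recover it for the total treatment effect in the low-order interaction model of Cortez-Rodriguez et al. (2023). They subtract a control variate from the unbiased SNIPE estimator and choose its coefficient to maximize an estimated variance reduction. The resulting VIM estimator is asymptotically as precise as an oracle that knows the best coefficient.

Their theorem assumes bounded degree, a restriction they regard as mainly technical. Degrees often grow with the population, and the SNIPE weights then become large, which makes adjustment especially valuable. In this paper, we ask how far the restriction can be relaxed, both for VIM and for any other estimator.

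### 1.1. Overview of results

Suppose that outcomes have bounded absolute coefficient sums, the number of covariates is fixed, and all units share a treatment probability $p$, with $p\neq1/2$ if $\beta$ is even. We measure error by root mean squared error.

First, the error of VIM exceeds the oracle's by at most a constant times $d^{(\beta+2)/2}/n$, and this is sharp for $\beta\ge2$ (Theorem 1). In our example, treatment has no effect and the unadjusted estimator is identically zero, so all of the error comes from adjusting.

Second, we construct a *trimmed* adjustment whose remainder is of order $d^{(\beta+1)/2}/n$ (Theorem 2). The bound holds on every network. It multiplies the oracle error by a bounded factor, which tends to one when the covariates have vanishing local leverage.

Third, no estimator has a remainder of smaller order, for large $d$ with $d^\beta\le n$ (Theorem 3). We construct two families of populations. The unadjusted estimator has no error on the first, and the oracle has no error on the second. Any worst-case gain on the second family costs almost as much harm on the first.

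Comparing the two remainders with $n^{-1/2}$ gives the thresholds in the abstract (Corollary 1).

### 1.2. Problem setup

There are $n$ units with independent treatments $Z_j\sim\text{Bernoulli}(p_j)$. The probabilities $p_j\in[p_0,1-p_0]$ are known, and $p_0>0$ is fixed. Each unit $i$ has a known in-neighborhood $N_i\ni i$. All in-degrees and out-degrees are at most $d$. The potential outcomes $Y_i(z)$ and covariates $X_i\in\mathbb R^q$ are nonrandom. We observe $Z$ and $Y_i=Y_i(Z)$, and we estimate
$$\tau=\frac1n\sum_i\{Y_i(\mathbf 1)-Y_i(\mathbf 0)\}.$$

For a function $f$ of $Z$, write $\|f\|=(\mathbb Ef^2)^{1/2}$. The error of an estimator is $\mathcal R(\hat\tau)=\|\hat\tau-\tau\|$. Positive constants $c,C,d_0$ depend only on $\beta$, $q$ and $p_0$ (or the common probability $p$), and may change between lines.

### 1.3. Related work

The closest work is Wang and Li (2025). Their variance bound for a fixed coefficient allows growing degree, but their guarantee for an estimated coefficient does not. Cortez-Rodriguez et al. (2023) and Eichhorn et al. (2024) bound the variance of the unadjusted estimator.

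Adjustment has also been studied under approximate neighborhood interference (Lu et al., 2024; Zhang et al., 2026), random graph models (Fan et al., 2025), and linear exposure models (Sullivan et al., 2026). Yu et al. (2026) give a no-harm cross-fitted adjustment. Their theory for direct and indirect effects allows growing degree when each neighbor has small influence.

Kandiros et al. (2026) and Karwa and Airoldi (2026) prove minimax bounds on the total risk in network experiments. Our lower bound concerns the excess over an oracle, and it holds on populations where the oracle has no error. We know of no earlier matching upper and lower bounds on the degree for this problem.

Several of our tools are classical: hypercontractivity (O'Donnell, 2014), the Schur test, contraction bounds of the kind used for Wiener chaos (Nourdin and Peccati, 2012), Le Cam's two-prior method (Tsybakov, 2009), and low-energy flows on trees (Lyons and Peres, 2016). Our leverage condition is a network analogue of that of Lei and Ding (2021).

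## 2. Adjusting for Covariates When the Degree Grows

### 2.1. The outcome model and the oracle adjustment

**Assumption 1 (Bounded low-order interactions).** For a fixed $\beta\ge1$ and every $i$,
$$Y_i(z)=\sum_{S\subseteq N_i,\ |S|\le\beta}\alpha_{i,S}\prod_{j\in S}z_j,\qquad \sum_S|\alpha_{i,S}|\le1 .$$

This is the outcome model of Wang and Li, with their bound normalized to one. Put
$$\xi_j=\frac{Z_j-p_j}{\sqrt{p_j(1-p_j)}},\qquad \chi_A=\prod_{j\in A}\xi_j,\qquad f[A]=\mathbb E(f\chi_A).$$
The $\chi_A$ form an orthonormal basis. In this basis the SNIPE weights are
$$\omega_i=\sum_{A\subseteq N_i,\ 1\le|A|\le\beta}\gamma_A\chi_A,\qquad \gamma_A=\chi_A(\mathbf 1)-\chi_A(\mathbf 0).$$
Let $b$ be the largest $|A|\le\beta$ with $\gamma_A\neq0$. Under a common probability $p$, we have $b=\beta$ unless $p=1/2$ and $\beta$ is even, in which case $b=\beta-1$.

Define
$$W=\sum_i\omega_iY_i,\qquad G=\sum_i\omega_iX_i,\qquad \hat\tau(\theta)=\frac{W-\theta^\top G}{n}.$$
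For fixed $\theta$, the estimator $\hat\tau(\theta)$ is unbiased. The unadjusted SNIPE estimator is $\hat\tau(0)$.

**Assumption 2 (Invertibility).** The matrix $\Sigma=\operatorname{Var}(G)$ is nonsingular.

The oracle coefficient is $\theta^*=\Sigma^{-1}\mathbb E(GW)$. Its error is
$$\sigma_*=\mathcal R(\hat\tau(\theta^*))\le\mathcal R(\hat\tau(0)).$$

### 2.2. The VIM adjustment

Let $P_i$ be the orthogonal projection onto polynomials of degree at most $\beta$ in $Z_{N_i}$. Wang and Li estimate $\alpha_{i,S}$ by multiplying $Y_i$ by the corresponding element of the basis dual to the monomials in this space. Their coefficient can therefore be written as
$$\hat\theta_{\rm VIM}=\Sigma^{-1}\sum_iY_i\,P_i(\omega_iG).\tag{1}$$
It is unbiased for $\theta^*$ because $P_iY_i=Y_i$. However, the projection differs from unit to unit. Terms that cancel in $W$ need not cancel in (1), and this is the source of harm.

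### 2.3. A trimmed covariate adjustment

Standardize the covariates so that $\Sigma=I$. Call a set *local* if it lies in some $N_i$. Let $\mathcal L$ be the span of the $\chi_A$ with $A$ local and $1\le|A|\le\beta$. Each coordinate $G_l$ belongs to $\mathcal L$, so it suffices to estimate $\mathbb E(Wg)$ for $g\in\mathcal L$.

For a set $U$, obtain $\omega_i^U$ from $\omega_i$ by deleting the terms with $|A|=\beta$ and $A\cap U=\varnothing$. Only $O(d^{\beta-1})$ terms remain. Set
$$W_U=\sum_{i:\,N_i\cap U\ne\varnothing}\omega_i^UY_i,\qquad \tilde c(g)=\sum_Ug[U]\,\chi_UW_U .$$
We will see that $\tilde c(g)$ is unbiased for $\mathbb E(Wg)$. It still has one large noise term, $D_gW$, where
$$D_gf=\sum_{\substack{U,T:\ |T|\le\beta\\ T\cap U\neq\varnothing}}g[U]f[T]\sum_{V\ne\varnothing}\mathbb E(\chi_T\chi_U\chi_V)\,\chi_V .\tag{2}$$
We estimate and remove the part of this term that the covariates explain.

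Write $D_g=D_g^0+D_g^1$, where $D^0_g$ collects the terms with $V\cap T=\varnothing$. Adjoints are taken with $\mathcal L$ as the domain. Nonzero terms of $D_g^0$ have $T\subsetneq U$, so $(D_g^0)^*\psi$ has lower degree than $g$. Finally, put
$$L(h)=\sum_iY_i\,\mathbb E(\omega_ih).$$

**Estimator 1 (Trimmed adjustment).** Set $\hat c(0)=0$. For $g\ne0$, fix an orthonormal basis $(\psi_l)$ of the span of $D_gG_1,\dots,D_gG_q$, and set
$$\hat c(g)=\tilde c(g)-\sum_l\psi_l\Big\{L\big((D^1_g)^*\psi_l\big)+\hat c\big((D_g^0)^*\psi_l\big)\Big\}.$$
The trimmed coefficient is $\hat\theta_{\rm trim}=(\hat c(G_1),\dots,\hat c(G_q))$.

The recursion has depth at most $\beta$. The estimator is linear in the observed outcomes and has no tuning parameter.

## 3. Finite and Large Sample Properties

### 3.1. Leverage and efficiency

Let $M_j=\bigcup_{i:\,j\in N_i}N_i$ be the set of units that share a neighborhood with $j$. Define the *local leverage*
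$$\mu=\max_j\sum_{A:\,A\cap M_j\ne\varnothing}G[A]^\top\Sigma^{-1}G[A].$$
It is the largest share of the standardized variance of $G$ that involves the treatments near one unit. Always $\mu\le q$, and $\mu=O(1/n)$ under the assumptions of Wang and Li. If each single treatment has share $O(1/n)$, then $\mu=O(d^2/n)$.

We call an estimator *efficient up to degree $d_n$* if
$$\mathcal R(\hat\tau)\le(1+o(1))\,\sigma_*+o(n^{-1/2})$$
along every sequence of populations that satisfy Assumptions 1–2 with at most $q$ covariates, $d\le d_n$ and $\mu\to0$. We call it *no-harm up to degree $d_n$* if the same holds with $\mathcal R(\hat\tau(0))$ in place of $\sigma_*$.

Our two main examples use *regular* covariates. By this we mean that $q=1$, $|X_i|\le1$, $\sum_iX_i=0$, $\sum_iX_i^2\ge cn$ and $\Sigma\ge cn$. These are the centering, boundedness and invertibility conditions of Wang and Li.

### 3.2. The range of the VIM guarantee

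**Theorem 1 (Excess error of VIM).**

(a) Under Assumptions 1–2,
$$\mathcal R(\hat\tau(\hat\theta_{\rm VIM}))\le\sigma_*+C\,\frac{d^{(b+2)/2}}{n}.$$

(b) Suppose that $\beta\ge2$, all $p_j=p$, and $d_0\le d\le n/2$. There is a population satisfying Assumptions 1–2, with a regular covariate, $\mu\le Cd/n$, and outcomes unaffected by treatment, for which
$$\hat\tau(0)\equiv0,\qquad \operatorname{Var}\hat\tau(\hat\theta_{\rm VIM})\ge c\,\frac{d^{b+2}}{n^2}.$$

For example, with second-order interactions and $p\ne1/2$, VIM can do first-order harm once $d$ is of order $n^{1/4}$.

### 3.3. An oracle inequality for the trimmed adjustment

**Theorem 2 (Oracle inequality).** Under Assumptions 1–2,
$$\mathcal R(\hat\tau(\hat\theta_{\rm trim}))\le(1+C\sqrt\mu)\,\sigma_*+C\,\frac{d^{(\beta+1)/2}}{n}.$$
If $\beta=1$, the VIM estimator satisfies the same bound.

The theorem allows unequal treatment probabilities and needs no bound on the covariates. Since $\mu\le q$, the leading factor is bounded without any leverage condition.

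### 3.4. A lower bound for all estimators

**Theorem 3 (Gain forces harm).** Suppose that all $p_j=p$, $d\ge d_0$ and $d^b\le n$. Fix $\varepsilon\in(0,1)$. There are a network of degree at most $d$, a regular covariate with $\mu\le Cd^b/n$, two families $\mathcal Y_0,\mathcal Y_1$ of outcomes satisfying Assumption 1, and a number
$$\Delta\ge c_\varepsilon\,\frac{d^{(b+1)/2}}{n},$$
where $c_\varepsilon>0$ depends only on $\varepsilon,\beta,p$, with the following properties.

(a) The oracle error is $\sigma_*=0$ on both families. The unadjusted error is $0$ on $\mathcal Y_0$ and $\Delta$ on $\mathcal Y_1$.

(b) Every estimator satisfies
$$\sup_{\mathcal Y_0}\mathcal R(\hat\tau)+\sup_{\mathcal Y_1}\mathcal R(\hat\tau)\ge(1-\varepsilon)\Delta .$$

When $b=\beta$, the remainder in Theorem 2 is thus optimal throughout this range, whatever multiple of $\sigma_*$ is allowed.

The theorem also limits partial improvement. At $d\asymp n^{1/(b+1)}$, a no-harm estimator makes the first supremum $o(\Delta)$. Its worst-case error on $\mathcal Y_1$ is then at least $1-\varepsilon-o(1)$ times the unadjusted error, although the oracle removes that error entirely.

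Zero oracle variance is not essential. Giving the padding units in the proof a small known constant outcome $\eta>0$ makes $\sigma_*\asymp\eta n^{-1/2}$ and leaves (b) unchanged.

**Corollary 1 (Degree thresholds).** Fix $\beta$ and a common probability $p$.

(a) For $\beta\ge2$, VIM is no-harm up to degree $d_n$ if and only if $d_n=o(n^{1/(b+2)})$. In that case it is also efficient.

(b) If $d_n=o(n^{1/(\beta+1)})$, the trimmed adjustment is efficient up to degree $d_n$. So is VIM when $\beta=1$.

(c) If $d_n$ is not $o(n^{1/(b+1)})$, no estimator is efficient up to degree $d_n$. In particular, (b) is sharp when $b=\beta$.

### 3.5. Balanced designs of even order

When $p=1/2$ and $\beta$ is even, one might expect Theorem 2 to hold with $b=\beta-1$ in place of $\beta$. For $\beta=2$, no estimator satisfies such a bound.

**Proposition 1.** Suppose that $\beta=2$, all $p_j=1/2$, $d\ge d_0$ and $d^{5/2}\le n$. There are a network of degree at most $d$ and a scalar covariate satisfying Assumption 2 with the following property. For every estimator, some outcomes satisfying Assumption 1 have
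$$\sigma_*\le C\,\frac dn,\qquad \mathcal R(\hat\tau)\ge c\,\frac{d^{5/4}}n.$$

## 4. Discussion

Bounded degree can be replaced by polynomial growth. When $b=\beta$ and the local leverage vanishes, the largest possible exponent is $1/(\beta+1)$. VIM reaches it for additive interference. For higher orders, the loss in VIM comes from how the coefficient is estimated, since the trimmed estimator uses the same control variate and is rate-optimal.

Two questions remain open. For $p=1/2$ and even $\beta$, Corollary 1 only places the efficiency threshold between $n^{1/(\beta+1)}$ and $n^{1/\beta}$. We also do not know whether the factor $1+C\sqrt\mu$ can always be replaced by $1+o(1)$ below the threshold. Finally, our lower bounds concern constructed networks, and more structured networks may tolerate larger degrees.

## Appendix A. Proofs of Theorems and Propositions

We use the following facts throughout.

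**(F1)** Assumption 1 gives $|Y_i|\le1$ and $\sum_B|Y_i[B]|\le C$.

**(F2)** Call three sets *linked* if each is contained in the union of the other two. For sets of bounded size, $|\mathbb E(\chi_A\chi_B\chi_T)|\le C$. The expectation vanishes unless the sets are linked.

**(F3)** A polynomial $f$ in $Z$ of bounded degree satisfies $\mathbb Ef^4\le C\|f\|^4$, where $C$ depends only on the degree and $p_0$ (O'Donnell, 2014, Chapter 10). Hence $\|fg\|\le C\|f\|\|g\|$ for two such polynomials. In particular, if $\Sigma=I$ and $\hat\theta$ has bounded degree, then
$$\mathcal R(\hat\tau(\hat\theta))\le\sigma_*+\frac Cn\sum_l\|\hat\theta_l-\theta^*_l\|.\tag{3}$$

**(F4)** If each $f_i$ depends only on $Z_{N_i}$, then $\operatorname{Var}(\sum_if_i)\le d\sum_i\|f_i\|^2$. This follows from Cauchy–Schwarz applied to each coefficient, since a nonempty set lies in at most $d$ neighborhoods. For $g\in\mathcal L$, let $g^{(i)}$ keep the terms whose sets meet $N_i$. Then $\sum_i\|g^{(i)}\|^2\le\beta d\|g\|^2$.

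**(F5)** A matrix with absolute row sums at most $x$ and absolute column sums at most $y$ has operator norm at most $\sqrt{xy}$ (the Schur test).

**(F6)** Suppose that all $p_j=p$. Write $\omega(N)$ for the weight of a neighborhood $N$, put $s(K)=\sum_{j\in K}\xi_j$, and let $\gamma\neq0$ be the value of $\gamma_A$ for $|A|=b$. For disjoint sets $F,K_1,\dots,K_r$, with $K_I=\bigcup_{l\in I}K_l$,
$$\sum_{I\subseteq[r]}(-1)^{r-|I|}\omega(F\cup K_I)=\begin{cases}\gamma\prod_{l=1}^bs(K_l),&r=b,\\0,&r>b.\end{cases}$$
Indeed, the alternating sum keeps exactly the terms whose sets meet every $K_l$.

### A.1. Proof of Theorem 1

For (a), we may take $\Sigma=I$. The coefficient (1) is unbiased, and $P_i(\omega_iG_l)=P_i(\omega_iG_l^{(i)})$. Since $\|\omega_i\|^2\le Cd^b$, facts (F3) and (F4) give
$$\operatorname{Var}(\hat\theta_{{\rm VIM},l})\le Cd\sum_id^b\|G_l^{(i)}\|^2\le Cd^{b+2}.$$
Now apply (3).

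For (b), let $k$ be the largest integer with $(2^{b+1}+b+1)k\le d$. Form a group from blocks $K_1,\dots,K_{b+1}$ of size $k$ and a set $F$ containing $k$ units of each type $I\subseteq[b+1]$.

- Units in the blocks have only self-loops, and $X_i=Y_i=0$.
- A unit of type $I$ has neighborhood $F\cup K_I$ and constant outcome $(-1)^{|I|}$. Its covariate is $(-1)^{b-|I|}$ if $I\subseteq[b]$, and zero otherwise.

Take as many disjoint groups as fit, say $m\ge2$. Isolate the remaining units and give them $X_i=Y_i=0$.

By (F6), each group contributes zero to $W$, and group $r$ contributes $g_r=k\gamma\prod_{l\le b}s(K_l)$ to $G$. Thus $\operatorname{Var}g_r=\gamma^2k^{b+2}$, the covariate is regular, and $\mu\le1/m$.

Let $Q_r$ be the sum of $Y_iP_i(\omega_iG)$ over group $r$. It depends only on the treatments in that group. Its mean is zero because the group contributes zero to $W$.

Fix $j\in K_1$ and $j'\in K_{b+1}$. Only units of type $[b+1]$ contribute to $Q_r[\{j,j'\}]$, since such a unit must have $j'\in N_i$ and $\mathbb E(G\mid Z_{N_i})\ne0$. As $\beta\ge2$,
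$$Q_r[\{j,j'\}]=\pm k\,\mathbb E\{\omega(F\cup K_{[b+1]})\,g_r\,\xi_j\xi_{j'}\}.$$
A term $\chi_A$ of the weight and a term $\chi_U$ of $g_r$ contribute only if $A\supseteq U\triangle\{j,j'\}$. Since $|A|\le b$, this forces $j\in U$ and $A=U\triangle\{j,j'\}$. There are $k^{b-1}$ such $U$, so the coefficient is $\pm\gamma^2k^{b+1}$. Summing over the $k^2$ pairs gives $\operatorname{Var}Q_r\ge\gamma^4k^{2b+4}$.

Finally,
$$n\hat\tau(\hat\theta_{\rm VIM})=-\frac{\sum_{r,r'}Q_rg_{r'}}{m\operatorname{Var}g_1}.$$
The sum over $r\ne r'$ is uncorrelated with the sum over $r=r'$. Its variance is
$$m(m-1)\{\operatorname{Var}Q_1\operatorname{Var}g_1+\operatorname{Cov}(Q_1,g_1)^2\}.$$
Therefore
$$n^2\operatorname{Var}\hat\tau(\hat\theta_{\rm VIM})\ge\frac{\operatorname{Var}Q_1}{2\operatorname{Var}g_1}\ge\frac{\gamma^2k^{b+2}}2.\qquad\square$$

### A.2. Proof of Theorem 2

Take $\Sigma=I$, and put $\rho=d^{(\beta+1)/2}$ and $\sigma=n\sigma_*=\|W-\mathbb EW-\theta^{*\top}G\|$. Since $G$ has degree at most $\beta$,
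$$\sum_{|T|>\beta}W[T]^2\le\sigma^2.\tag{4}$$
For $g\in\mathcal L$, let $\mu(g)=\max_j\sum_{U\cap M_j\ne\varnothing}g[U]^2$. Then $\mu(g)\le\|g\|^2$ and $\mu(G_l)\le\mu$.

We use three lemmas, which are proved in Appendix B.

**Lemma 1.** Let $g\in\mathcal L$, and let $f$ be supported on local sets of size at most $2\beta$. Then
$$\sum_{V\ne\varnothing}\Bigg(\sum_{\substack{T\cap U\ne\varnothing\\ T,U,V\text{ linked}}}|f[T]g[U]|\Bigg)^2\le C\mu(g)\|f\|^2.$$
In particular, $D_g$, $D_g^0$ and $D_g^1$ have operator norm at most $C\sqrt{\mu(g)}$.

**Lemma 2.** For $g\in\mathcal L$,
$$\|\tilde c(g)-\mathbb E(Wg)-D_gW\|\le C\rho\|g\|+C\sqrt{\mu(g)}\,\sigma.$$

**Lemma 3.** For $h\in\mathcal L$, we have $\|L(h)-\mathbb EL(h)\|\le C(\rho+\sigma)\|h\|$. If $h=(D_g^1)^*\psi$ with $g\in\mathcal L$ and $\|\psi\|=1$, then also $|\mathbb EL(h)-\mathbb E(Wh)|\le C\rho\|g\|$.

We show by induction on the degree of $g$ that
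$$\|\hat c(g)-\mathbb E(Wg)\|\le C\rho\|g\|+C\sqrt{\mu(g)}\,\sigma.\tag{5}$$
This is trivial for $g=0$. Otherwise put $h_l^a=(D_g^a)^*\psi_l$ for $a=0,1$. Lemma 1 gives $\|h_l^a\|\le C\sqrt{\mu(g)}$.

Lemma 1 also shows that $D_gW$ is within $C\sqrt{\mu(g)}\,\sigma$ of $D_g(\theta^{*\top}G)$, which lies in the span of the $\psi_l$. Projecting onto that span gives
$$\Big\|D_gW-\sum_l\psi_l\,\mathbb E\{W(h_l^0+h_l^1)\}\Big\|\le C\sqrt{\mu(g)}\,\sigma.$$

By Lemma 3, $\|L(h_l^1)-\mathbb E(Wh_l^1)\|$ is at most a constant times the right side of (5). By the induction hypothesis, so is $\|\hat c(h_l^0)-\mathbb E(Wh_l^0)\|$. All these polynomials have bounded degree, so multiplying by $\psi_l$ costs only a constant, by (F3). Lemma 2 now yields (5). Applying (5) to each $G_l$ and using (3) proves the oracle inequality.

If $\beta=1$, then $P_i(\omega_ig)=\sum_{j\in N_i}\gamma_{\{j\}}g[\{j\}]\xi_j^2$, so $\hat\theta_{{\rm VIM},l}=\tilde c(G_l)$. Also,
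$$D_gW=\sum_jg[\{j\}]\,W[\{j\}]\,(\xi_j^2-1),$$
and $|W[\{j\}]|\le Cd$ by (F1) and (F2). Thus $\|D_gW\|\le C\rho\|g\|$. Lemma 2 and (3) give the claim for VIM. $\square$

### A.3. Proof of Theorem 3

Call an order-$\beta$ outcome array *exact* if its sum $W$ does not depend on $Z$. By unbiasedness, $\hat\tau(0)\equiv\tau$ for such an array. We will hide the covariate's contribution to the outcomes inside exact arrays.

**Lemma 4.** Let $Y^\dagger$ be an order-$\beta$ array, and let $(Y^e)$ be finitely many exact arrays. Suppose that, for each unit, the absolute monomial coefficients of all these arrays sum to at most $C$. Suppose also that
$$Y^\dagger(z)=\sum_ea_e(z)Y^e(z)\quad\text{for every }z,\qquad \mathbb E\sum_ea_e(Z)^2\le\mathcal E,$$
where $\mathcal E\ge1$. Then, for small enough $c$ and $c_\varepsilon$, and $\delta=c_\varepsilon\mathcal E^{-1/2}$, the families
$$\mathcal Y_0=\Big\{\sum_e\zeta_eY^e:|\zeta_e|\le c\Big\},\qquad \mathcal Y_1=\mathcal Y_0+\delta Y^\dagger$$
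satisfy Assumption 1 and the inequality in Theorem 3(b), with
$$\Delta=\frac\delta n\operatorname{Var}\Big(\sum_i\omega_iY_i^\dagger\Big)^{1/2}.$$

**Step 1: Cells.** A *source* is a unit with only a self-loop and $X_i=Y_i=0$. A *cell* consists of a set $N$ of sources, an outcome $y(z_N)$ and a covariate $x$.

We realize a cell by new units indexed by the nonempty sets $I\subseteq[\beta+1]$. Let $F_l$ contain those units with $\min I=l$. Unit $I$ has neighborhood $N\cup\bigcup_{l\in I}F_l$, which includes the unit itself. Its outcome and covariate are $(-1)^{|I|+1}y$ and $(-1)^{|I|+1}x$. By (F6), the cell contributes exactly $\omega(N)y$ to $W$ and $\omega(N)x$ to $G$.

Combining $2^b$ cells with the signs in (F6) gives a *product cell* on disjoint blocks $K_1,\dots,K_b$ of sources. Its weight is $\gamma\prod_ls(K_l)$. Its outcome may depend on a prescribed set $F$ of sources disjoint from these blocks, and the covariates of its units sum to zero. A cell of *multiplicity* $w$ means $w$ copies with the same sources, outcome and covariate.

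**Step 2: A tree of cells.** Let $w=\lfloor cd\rfloor$ for a small $c$. If $b\ge2$, let $k=4^u$ be the largest power of four not exceeding $w$. If $b=1$, let $k=1$ and $u=0$. Put $\kappa=2^{b-1}$ and $\bar t=2u+b-1$.

Take a complete $\kappa$-ary tree with its root at depth $0$ and its leaves at depth $\bar t$. Attach a path of $b-1$ further ancestors above the root, at negative depths. Define
$$k_t=\begin{cases}k,&t\le u,\\4^{2u-t},&u<t\le2u,\\1,&t>2u.\end{cases}$$
Give each node of positive depth three blocks of sources, and give every other node one block. All blocks are disjoint.

A block at depth $t$ has size $k_t$ or $k_t+1$. We choose the size so that $p|K|$ is at distance at least $\min(p,1-p)/2$ from the integers, and we use size one when $k_t=1$. Then $|s(K)|\ge c$ for every assignment.

Write $v_0=v,v_1,v_2,\dots$ for a node and its successive ancestors. For each $v$ of nonnegative depth, and each choice of one block from each of $v_0,\dots,v_{b-1}$, create a product cell of multiplicity $w$. Its outcome may depend on the blocks of $v_b$ and of the children of $v$, when these exist.

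At a leaf, each product cell has weight $\gamma\chi_A$ with $|A|=b$. For each such cell and each nonempty $I\subseteq A$, add a *helper* cell with source set $I$ and multiplicity $w$.

The unique product cell at the root has covariate one. All other cells have covariate zero. Write the weight of the root cell as $\gamma\Omega$.

Each source appears in a bounded number of cells, and each cell has at most $Ck$ sources. All degrees are therefore at most $Cw\le d$. The tree uses at most $Cw\kappa^{2u}=Cwk^{b-1}\le n/2$ units.

Take as many disjoint copies as fit into $n/2$ units, say $m\ge cn/d^b$. Arrange the remaining *padding* units in pairs. Each pair is its own neighborhood, with covariates $1,-1$ and zero outcomes. Isolate a leftover unit, if there is one, with $X_i=Y_i=0$. Then
$$G=\gamma w\sum_{\rm trees}\Omega,\qquad \Sigma\asymp mw^2k^b,\qquad\mu\le1/m,$$
and the covariate is regular.

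**Step 3: Exact arrays.** We use two kinds. Each is zero on every cell not mentioned.

*Links.* Take a node $v$ of depth $t\ge1$ and blocks $K_0,\dots,K_b$ from $v_0,\dots,v_b$. Assign the outcome $s(K_b)/k_t$ to the product cell $(K_0,\dots,K_{b-1})$. Assign $-s(K_0)/k_t$ to the product cell $(K_1,\dots,K_b)$. The two contributions to $W$ cancel.

*Leaf arrays.* Take a leaf cell with weight $\gamma\chi_A$ and a pattern $x\in\{0,1\}^A$. For each nonempty $I\subseteq A$, choose
$$f_I\in\Big\{\prod_{j\in I}z_j,\ \prod_{j\in I}(1-z_j)\Big\}\quad\text{with }f_I(x)=0.$$
The leading monomial of $f_I$ is $\pm\prod_{j\in I}z_j$. Hence the $f_I$ and the constant function form a basis for functions of $z_A$. Since $|I|\le\beta$,
$$\omega(I)=\prod_{j\in I}\frac{z_j}{p}-\prod_{j\in I}\frac{1-z_j}{1-p},$$
so $\omega(I)f_I$ is a nonzero multiple of $f_I$. There are therefore bounded constants $\lambda_I$ that make $\gamma\chi_A+\sum_I\lambda_I\omega(I)f_I$ constant. Assign outcome one to the leaf cell and $\lambda_If_I$ to its helpers. This array is exact, and its helper outcomes vanish when $z_A=x$.

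Each cell takes part in a bounded number of these arrays, and $k_{t-b}\le4^bk_t$. The coefficient condition of Lemma 4 therefore holds.

**Step 4: Hiding the covariate.** Take $Y^\dagger=X$. For a block $K$, put
$$s^*(K)=\frac{s(K)}{\sum_{K'}s(K')^2},$$
where the sum runs over the blocks of the same node. At each node, $\sum_Ks(K)s^*(K)=1$.

Given $z$, assign to each link at depth $t$ the coefficient
$$a_e=-k_t\kappa^{-t}\,\Omega\prod_{l=0}^bs^*(K_l).$$
For a leaf cell $(K_0,\dots,K_{b-1})$, assign the coefficient $\kappa^{-\bar t}\Omega\prod_{l<b}s^*(K_l)$ to the leaf array with $x=z_A$. Assign zero to its other leaf arrays.

Consider a product cell $(K_0,\dots,K_{b-1})$ at depth $t$, and put $y=\kappa^{-t}\Omega\prod_{l<b}s^*(K_l)$. The links of the node's children contribute $y$ to its outcome. At a leaf, the leaf array contributes $y$ instead. If $t\ge1$, the node's own links contribute $-y$. At the root, $y=1$. All helper outcomes are zero. Hence $\sum_ea_e(z)Y^e(z)=X$ for every $z$.

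It remains to bound the coefficients. For a block at depth $t$, the binomial point probabilities are at most $C/\sqrt{k_t}$. Together with $|s(K)|\ge c$, this gives
$$\mathbb P\big(|s(K)|\le x\sqrt{k_t}\big)\le Cx\qquad\text{for all }x>0.$$
For a node with three blocks, independence then gives $\mathbb P(\sum_Ks(K)^2\le x^2k_t)\le Cx^3$. Integrating this tail yields
$$\mathbb E\sum_Ks^*(K)^2=\mathbb E\frac1{\sum_Ks(K)^2}\le\frac C{k_t}.$$
For a node with one block, $s^*(K)^2$ cancels a factor of $\Omega^2$ whose mean is of order $k$, which has the same effect.

Different nodes are independent, and $k_t$ is nonincreasing in $t$. So one tree contributes at most
$$Ck^b\Big(\sum_{t=1}^{\bar t}\kappa^{-t}k_t^{1-b}+\kappa^{-\bar t}\Big)\tag{6}$$
to $\mathbb E\sum_ea_e^2$.

For $b=1$, (6) is a constant. For $b\ge2$, we have $\kappa\ge2$ and $k^{b-1}=\kappa^{2u}$. The summands equal $\kappa^{-t-2u}$ for $t\le u$, $\kappa^{t-4u}$ for $u<t\le2u$, and $\kappa^{-t}$ for $t>2u$. Their sum is at most $C\kappa^{-2u}$. In both cases, (6) is at most $Ck$.

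Lemma 4 now applies with $\mathcal E=Cmk$. It gives (b), with
$$\Delta=\frac{\delta\sqrt\Sigma}{n}\ge c_\varepsilon\frac{wk^{(b-1)/2}}n\ge c_\varepsilon\frac{d^{(b+1)/2}}n.$$
Finally, $\hat\tau(0)\equiv\tau$ on $\mathcal Y_0$ and $\hat\tau(\delta)\equiv\tau$ on $\mathcal Y_1$. This gives (a). $\square$

### A.4. Proof of Corollary 1

The sufficient conditions follow from Theorems 1(a) and 2.

Suppose that $d_n\ge cn^{1/(b+2)}$ along a subsequence, with $c\le1$. Apply Theorem 1(b) with $d=\lfloor cn^{1/(b+2)}\rfloor$. Then $\mu\to0$ and the unadjusted error is zero, while VIM has error at least a constant times $n^{-1/2}$. This proves necessity in (a).

For (c), apply Theorem 3 in the same way, with $d=\lfloor cn^{1/(b+1)}\rfloor$ and $\varepsilon=1/2$. Then $\mu\to0$ and $\sigma_*=0$. Every estimator has worst-case error at least $\Delta/4$, which is at least a constant times $n^{-1/2}$. $\square$

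### A.5. Proof of Proposition 1

Here $\omega(N)=2s(N)$ and $\xi_j^2=1$. Let $k=\lfloor c\sqrt d\rfloor$. Take as sources a set $J$ of $k$ hubs and $k$ disjoint blocks $K_1,\dots,K_k$ of size $k^2$. Using the cells of Section A.3, create:

- for each hub $h$ and each $r$, a cell on $\{h\}\cup K_r$ of multiplicity $k$;
- for each source $j$, a cell on $\{j\}$ of multiplicity $k^2$.

For small $c$, the degrees are at most $d$ and the number of units is at most $Ck^5\le n$. Isolate the remaining units and give them $X_i=Y_i=0$. Give covariate one to the singleton cells of the hubs and zero to all other cells. Then $G=2k^2s(J)$.

There are two kinds of exact array. The first assigns $1$ to the cell $(h,r)$ and $-1/k$ to the singleton cell of each of its sources. The second assigns $\xi_j$ to the singleton cell $j$.

Let $Y^\dagger$ assign $a_{hr}=\xi_hs(K_r)/k^2$ to each cell $(h,r)$, and zero to the singleton cells. At every $z$, it is reproduced by the coefficients $a_{hr}$ on the first kind of array and
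$$a_j=\frac{\xi_j}k\sum_{(h,r):\,j\in\{h\}\cup K_r}a_{hr}$$
on the second. The $a_{hr}$ are orthogonal with $\mathbb Ea_{hr}^2=k^{-2}$, so $\mathbb Ea_j^2=k^{-3}$. The coefficient sums are bounded, and Lemma 4 applies with $\mathcal E=3$ and $\varepsilon=1/2$.

Direct expansion gives
$$\sum_i\omega_iY_i^\dagger=G+2\sum_rs(K_r)+\frac2k\,s(J)\sum_r\{s(K_r)^2-k^2\}.$$
The three terms are orthogonal. Their variances are $4k^5$, $4k^3$ and at most $8k^4$. Hence $\Delta\ge ck^{5/2}/n$, while $\sigma_*\le Ck^2/n$ on both families. $\square$

## Appendix B. Proofs of Lemmas

### B.1. Proof of Lemma 1

Only local $T$ and $U$ contribute. For fixed $V$, divide the pairs $(T,U)$ into boundedly many classes according to $V_1=T\cap V$ and $V_2=U\cap V$. Linkedness gives $V=V_1\cup V_2$ and $T\setminus V=U\setminus V$. Within a class, $T$ and $U$ therefore determine each other.

Let $\mathcal T$ and $\mathcal U$ be the collections of sets that occur in a class. By Cauchy–Schwarz, the squared sum over the class is at most
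$$\sum_{T\in\mathcal T}\sum_{U\in\mathcal U}f[T]^2g[U]^2.$$
Over all $V$, a given pair $(T,U)$ appears in at most $C$ of these double sums, because $V_1\subseteq T$ and $V_2\subseteq U$.

Whenever the pair appears, some local set meets both $T$ and $U$. If $V_1\neq\varnothing$, take the partner of $U$ in $\mathcal T$. Otherwise $V_2\ne\varnothing$, and we take the partner of $T$ in $\mathcal U$. Thus $U$ meets $M_j$ for some $j\in T$. For fixed $T$, the sum of $g[U]^2$ over such $U$ is at most $2\beta\mu(g)$. Summing over $T$ proves the bound. $\square$

### B.2. Proof of Lemma 2

The sum defining $W_U$ involves at most $\beta d$ units, and each $\omega_i^U$ has at most $Cd^{\beta-1}$ terms. Hence
$$\|W_U\|\le C\rho,\qquad \sum_T|W_U[T]|\le Cd^\beta.\tag{7}$$

Suppose that $T\cap U\neq\varnothing$. Units with $N_i\cap U=\varnothing$ contribute nothing to $W[T]$. So $|W[T]-W_U[T]|\le e(U,T)$, where
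$$e(U,T)=C\sum_{i:\,N_i\cap U\ne\varnothing}\sum_B|Y_i[B]|\;\#\{A\subseteq N_i:|A|=\beta,\ A\cap U=\varnothing,\ A,B,T\text{ linked}\}.$$
In every counted term, $B$ contains $T\cap U$, which is nonempty and disjoint from $A$. Since $|B|\le|A|$, it follows that
$$\varnothing\ne A\setminus B\subseteq T\setminus U.\tag{8}$$
In particular $e(U,U)=0$, so $\mathbb E\tilde c(g)=\mathbb E(Wg)$.

For $V\ne\varnothing$,
$$\tilde c(g)[V]=\sum_{U,T}g[U]\,W_U[T]\,\mathbb E(\chi_T\chi_U\chi_V).$$

*Terms with $T\cap U=\varnothing$.* Here $V=T\cup U$, so each $V$ arises from at most $C$ pairs. By (7), these terms have squared norm at most
$$C\sum_Ug[U]^2\|W_U\|^2\le C\rho^2\|g\|^2.$$

*Terms with $T\cap U\ne\varnothing$.* Define
$$r(U,T)=\begin{cases}e(U,T),&|T|\le\beta,\\ \min\{e(U,T),|W_U[T]|\},&|T|>\beta.\end{cases}$$
For $|T|\le\beta$, replacing $W_U[T]$ by $W[T]$ changes it by at most $r(U,T)$. The resulting terms sum to $D_gW$.

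For $|T|>\beta$, we have $|W_U[T]|\le|W[T]|+r(U,T)$. By Lemma 1 and (4), the terms $|W[T]|$ contribute norm at most $C\sqrt{\mu(g)}\,\sigma$.

It remains to bound the operator norm of the matrix
$$R_{U,V}=\sum_{T:\ T\cap U\ne\varnothing,\ T,U,V\text{ linked}}r(U,T).$$

For a row sum, fix $U$. Each $T$ occurs with at most $C$ sets $V$. The terms with $|T|>\beta$ total at most $Cd^\beta$, by (7). If $|T|\le\beta$, every counted $A$ meets $B$, since otherwise $T=A\cup B$ would be too large. This leaves at most $Cd^{\beta-1}$ choices of $A$ for each $i$ and $B$. By (F1), these terms also total at most $Cd^\beta$.

For a column sum, fix $V$ and use $r\le e$. Linkedness gives $T\setminus U\subseteq V$. By (8), $N_i$ must meet $V$, which leaves at most $Cd$ units. Moreover, $A$, $T$ and $U$ all lie in $B\cup V$. This leaves at most $C$ choices for each $i$ and $B$. By (F1), the column sum is at most $Cd$.

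By (F5), $R$ has norm at most $C\sqrt{d^\beta\cdot d}=C\rho$. The terms $r(U,T)$ therefore contribute norm at most $C\rho\|g\|$. $\square$

### B.3. Proof of Lemma 3

*Variance.* By linearity, we may treat separately the part of $h$ of degree below $\beta$ and the part of degree exactly $\beta$. For the first part, $|\mathbb E(\omega_ih)|\le Cd^{(\beta-1)/2}\|h^{(i)}\|$. Then (F4) gives $\operatorname{Var}L(h)\le C\rho^2\|h\|^2$.

For the second part, index two matrices by $|A|=\beta$ and $1\le|B|\le\beta$:
$$H_{A,B}=\gamma_A\sum_{i:\,A\subseteq N_i}Y_i[B],\qquad H'_{A,B}=W[A\cup B]\,\mathbf 1\{A\cap B=\varnothing\}.$$
Then $L(h)[B]=\sum_Ah[A]H_{A,B}$. The absolute row sums of $H$ are at most $Cd$. By (4), the Frobenius norm of $H'$ is at most $C\sigma$. We claim that
$$|H_{A,B}-H'_{A,B}|\le C\sum_{i:\,A\cup B\subseteq N_i}\ \sum_{B':\,B'\cap A\ne\varnothing}|Y_i[B']|.\tag{9}$$

If $A$ meets $B$, the term $B'=B$ suffices. Otherwise, expand $W[A\cup B]$ into the terms $\gamma_{A'}Y_i[B']\,\mathbb E(\chi_{A'}\chi_{B'}\chi_{A\cup B})$. A nonzero term with $B'\cap A=\varnothing$ has $A'\supseteq A$, which forces $A'=A$ and $B'=B$. These terms sum to $H_{A,B}$. Every other $B'$ occurs with at most $C$ sets $A'$. This proves (9).

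By (9), the absolute column sums of $H-H'$ are at most $Cd\cdot d^{\beta-1}$. Entrywise,
$$|H|\le|H'|+\min(|H|,|H-H'|).$$
The last matrix has norm at most $C\rho$, by (F5). Thus $H$ has norm at most $C(\sigma+\rho)$, which proves the variance bound.

*Bias.* Let $f_i$ be the projection of $\omega_i(Y_i-\mathbb EY_i)$ onto $\mathcal L$. For $B\ne\varnothing$, the functions $\omega_i\chi_B$ and $\omega_i^B\chi_B$ have the same projection onto $\mathcal L$. Hence $\|f_i\|\le Cd^{(\beta-1)/2}$, by (F1). For $h=(D_g^1)^*\psi$,
$$\mathbb E(Wh)-\mathbb EL(h)=\mathbb E\Big(\psi\sum_iD_g^1f_i\Big).$$

The function $D_g^1f_i=D^1_{g^{(i)}}f_i$ is supported on sets of size at most $2\beta$ that meet $N_i$. Each such set meets at most $2\beta d$ neighborhoods. Cauchy–Schwarz, Lemma 1 and (F4) give
$$\Big\|\sum_iD_g^1f_i\Big\|^2\le Cd\sum_i\|g^{(i)}\|^2\|f_i\|^2\le Cd^{\beta+1}\|g\|^2 .$$
Since $\|\psi\|=1$, the bias is at most $C\rho\|g\|$. $\square$
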